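\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Id}{Id}
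\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The Same Notes with Fewer Instruments\\
\Large A short proof of the ODE limit for SGD on GLMs and multi-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Collins-Woodfin, Paquette, Paquette and Seroussi that, in high dimension, streaming stochastic gradient descent (SGD) on a multi-index model with general data covariance follows a system of ordinary differential equations. We measure the error of each quadratic statistic in $L^p$, and only afterwards take a supremum over statistics. In this norm, the theorem follows from a one-step expansion and the inequalities of Burkholder and Gronwall. The same argument covers the diffusion approximation (homogenized SGD), gives the rate $d^{-\varepsilon}$ for every $\varepsilon<1/2$ with overwhelming probability, and extends the admissible statistics from polynomials to arbitrary bounded functions of the covariance.
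\end{abstract}

\section{Introduction}

A stochastic optimization algorithm produces a random trajectory. When the number of parameters is large, however, the risk along that trajectory is often nearly deterministic, and questions about learning rates and convergence become questions about a differential equation.

For generalized linear models (GLMs) and multi-index models with Gaussian data of general covariance $K$, this was proved by Collins-Woodfin, Paquette, Paquette and Seroussi \cite{CPPS}. The obstacle is that no fixed finite list of statistics obeys closed equations. If $W$ is the matrix of parameters, the drift of $W^TKW$ involves $W^TK^2W$, whose drift involves $W^TK^3W$, and so on. In \cite{CPPS} this hierarchy is encoded by the resolvent of $K$, which is then controlled, path by path, uniformly on a complex contour.

We show that simultaneous control of the hierarchy is unnecessary. The drift of $W^Tq(K)W$ involves only the three functions $q(\lambda)$, $\lambda q(\lambda)$ and $\lambda$, and all three are deterministic and bounded when $q$ is. Hence the quantity
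\begin{equation}\label{eq:idea}
 \sup_{|q|\le 1}\ \bigl\|\,\text{error in }W^Tq(K)W\,\bigr\|_{L^p}
\end{equation}
satisfies a Gronwall inequality on its own. Since the supremum is outside the expectation, the noise need only be estimated for one $q$ at a time.

\paragraph{Key contributions:}
\begin{itemize}
\item We prove the two comparison theorems of \cite{CPPS} (Theorems \ref{thm:curves} and \ref{thm:stat} below) without using any result of that paper. The norm \eqref{eq:idea} removes the resolvent equation, the contour integrals and the net argument.
\item We bound the error from the second-order term of an SGD step by the H\"older and triangle inequalities. This replaces the Gaussian conditioning, the separate Hessian martingale and the Hanson--Wright inequality. One martingale remains, and its increments need no truncation.
\item The function $q$ may be any bounded function. For instance, indicator functions give the learning curve within any band of the spectrum of $K$.
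\end{itemize}

\paragraph{Matrix notation.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|A\|_p=(\E\|A\|^p)^{1/p}$ for a random matrix $A$, and $\Sym[A]=A+A^T$. A map $g$ is \emph{pseudo-Lipschitz} on a set if $\|g(A)-g(A')\|\le L\|A-A'\|(1+\|A\|^\alpha+\|A'\|^\alpha)$ there. An event has \emph{overwhelming probability} (w.o.p.) if its complement has probability $O(d^{-p})$ for every $p$.

\paragraph{High-dimensional structure.}
Fix integers $\ell,\ell^\star$ and let $m=\ell+\ell^\star$. The trained parameters $X\in\R^{d\times\ell}$ and the hidden parameters $X^\star\in\R^{d\times\ell^\star}$ form the matrix $W=[X,X^\star]\in\R^{d\times m}$. Given data $a\in\R^d$, label noise $\zeta\in\R^{\ell^\star}$ and $\delta\ge0$, put
\[
 \cR(X)=\E f(W^Ta;\zeta),\qquad \cR_\delta(X)=\cR(X)+\tfrac\delta2\|X\|^2 .
\]
The assumptions are numbered as in \cite{CPPS}. The constants in them, and $\delta,f,h,I,\cU$, do not depend on $d$.

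\begin{assumption}[Outer function]\label{as:f}
For all $r,r'\in\R^m$ and all $\zeta$,
\[
 |f(r;\zeta)-f(r';\zeta)|\le L\|r-r'\|(1+\|r\|^\alpha+\|r'\|^\alpha+\|\zeta\|^\alpha).
\]
\end{assumption}
\noindent Let $\nabla_xf$ be the gradient in the first $\ell$ coordinates of $r$. Wherever it exists,
\begin{equation}\label{eq:growth}
 \|\nabla_xf(r;\zeta)\|\le L(1+2\|r\|^\alpha+\|\zeta\|^\alpha).
\end{equation}
Elsewhere we allow any measurable choice that obeys this bound.

\begin{assumption}[Scaling]
The matrices $X_0$ and $X^\star$ are deterministic, with norms bounded uniformly in $d$.
\end{assumption}

\begin{assumption}[Data]
The vectors $a\sim N(0,K)$ and $\zeta\sim N(0,\Id)$ are independent, and $\|K\|_{\rm op}\le\bar K$.
\end{assumption}

\paragraph{Streaming SGD.}
With independent samples $(a_k,\zeta_k)$ and $W_k=[X_k,X^\star]$, the algorithm is
\begin{equation}\label{eq:sgd}
 X_{k+1}=X_k-\frac{\gamma_k}{d}\bigl(a_{k+1}\nabla_xf(W_k^Ta_{k+1};\zeta_{k+1})^T+\delta X_k\bigr).
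\end{equation}

\begin{assumption}[Learning rate]
We have $\gamma_k=\gamma(k/d)$ for a deterministic measurable $\gamma:[0,\infty)\to[0,\bar\gamma]$, which may depend on $d$. With $\hat\gamma(t)=\gamma_{\fl{td}}$, there is a $\kappa\in(0,1/2]$ such that, for each $T$,
\begin{equation}\label{eq:riemann}
 \max_{j=1,2}\ \sup_{t\le T}\Bigl|\int_0^t\bigl(\gamma(s)^j-\hat\gamma(s)^j\bigr)\dif s\Bigr|=O(d^{-\kappa}).
\end{equation}
\end{assumption}
\noindent One may take $\kappa=1/2$ for any fixed schedule that is constant, locally of bounded variation, or $\frac12$-H\"older. One may also take $\kappa=1/2$ for an arbitrary bounded sequence $\gamma_k$, by choosing $\gamma=\hat\gamma$. Condition \eqref{eq:riemann} is not written in \cite{CPPS}, whose proof identifies $\gamma$ with $\hat\gamma$. It costs no generality, because the conclusion of the theorem implies it (Section \ref{sec:schedule}).

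\paragraph{High-dimensional deterministic equivalent.}
The law of $W^Ta$ is determined by its covariance $B(W)=W^TKW$. The next two assumptions ask that the risk and the gradient noise depend regularly on this matrix.

\begin{assumption}[Risk]\label{as:h}
There are an open set $\cU\subseteq\R^{m\times m}$ containing $B(W_0)$ and a function $h\in C^1(\cU)$, with $\nabla h$ pseudo-Lipschitz on $\cU$, such that whenever $B(W)\in\cU$,
\[
 \cR(X)=h(B(W))\quad\text{and}\quad\nabla\cR(X)=\E\bigl[a\,\nabla_xf(W^Ta;\zeta)^T\bigr].
\]
\end{assumption}

\begin{assumption}[Fisher matrix]\label{as:I}
There is a pseudo-Lipschitz map $I:\cU\to\R^{\ell\times\ell}$ such that $I(B)=\E[\nabla_xf(r;\zeta)\nabla_xf(r;\zeta)^T]$ for each covariance matrix $B\in\cU$, where $r\sim N(0,B)$ is independent of $\zeta$.
\end{assumption}
\noindent Projection onto the positive semidefinite cone is $1$-Lipschitz and does not change $I(B)$ at covariance matrices $B$. We may therefore take $I\succeq0$ on all of $\cU$. Define the $m\times m$ matrices
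\[
 P=\diag(\Id_\ell,0),\qquad G(B)=\Sym[\nabla h(B)]\,P,\qquad J(B)=\diag(I(B),0).
\]
Let $(\lambda_i,\omega_i)_{i\le d}$ be orthonormal eigenpairs of $K$. The limiting system is
\begin{equation}\label{eq:ode}
\begin{gathered}
 \dot\sB_i=-\gamma(t)\,(\sB_iA_i+A_i^T\sB_i)+\gamma(t)^2\lambda_iJ(\sB),
 \qquad \sB_i(0)=d\,W_0^T\omega_i\omega_i^TW_0,\\
 A_i=\lambda_iG(\sB)+\delta P,\qquad
 \sB=\frac1d\sum_{i=1}^d\lambda_i\sB_i,\qquad
 \sN=\frac1d\sum_{i=1}^d\tr\sB_i .
\end{gathered}
\end{equation}
Its right side is locally Lipschitz in the unknowns. It thus has a unique absolutely continuous solution until it explodes or $\sB$ leaves $\cU$.

\begin{theorem}[Learning curves; {\cite[Theorem 1.1]{CPPS}}]\label{thm:curves}
Let Assumptions \ref{as:f}--\ref{as:I} hold, and set
\[
 \vartheta_M=\inf\{t:\ \sB(t)\notin\cU,\ \text{or }B(W_{\fl{td}})\notin\cU,\ \text{or }\sN(t)\ge M\}.
\]
For all $T,M>0$ and $\varepsilon\in(0,\kappa)$, with overwhelming probability
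\[
 \sup_{0\le t\le T\wedge\vartheta_M}\|\sB(t)-B(W_{\fl{td}})\|\le d^{-\varepsilon}.
\]
\end{theorem}

\paragraph{High-dimensional diffusion approximation.}
Let $Z$ be a $d\times\ell$ standard Brownian motion. \emph{Homogenized SGD} is any weak solution of
\begin{equation}\label{eq:hsgd}
 \dif\sX_t=-\gamma(t)\nabla\cR_\delta(\sX_t)\dif t+\frac{\gamma(t)}{\sqrt d}K^{1/2}\dif Z_t\,I(B(\sW_t))^{1/2},
 \qquad \sX_0=X_0,
\end{equation}
where $\sW_t=[\sX_t,X^\star]$. It may be coupled with SGD in any way. We freeze the solutions of \eqref{eq:ode} and \eqref{eq:hsgd} when their covariance leaves $\cU$. A bound asserted on a time interval includes the assertion that no explosion occurs there.

\paragraph{Other statistics.}
The three dynamics can be compared through the following class, in which \cite{CPPS} requires $q$ to be a polynomial.

\begin{assumption}[Statistic]\label{as:stat}
We have $\varphi(X)=g(W^Tq(K)W)$, where $q:[0,\bar K]\to\R$ is bounded and the real function $g$ is pseudo-Lipschitz on a set containing the matrices at which it is evaluated.
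\end{assumption}
\noindent For $q(\lambda)=\lambda$, the proof shows that the set $\cU$ suffices. The deterministic counterpart of $\varphi$ is
\[
 \phi(t)=g\Bigl(\frac1d\sum_{i=1}^dq(\lambda_i)\sB_i(t)\Bigr).
\]
For $\eta>0$, put $\cU_\eta=\{B\in\cU:\dist(B,\cU^c)\ge\eta\}$.

\begin{theorem}[General statistics]\label{thm:stat}
Let Assumptions \ref{as:f}--\ref{as:stat} hold, and fix $T,M,\eta>0$ and $\varepsilon\in(0,\kappa)$. Choose one of the covariances $\sB(t)$, $B(\sW_t)$, $B(W_{\fl{td}})$, and one of the squared norms $\sN(t)$, $\|\sW_t\|^2$, $\|W_{\fl{td}}\|^2$. Let $\vartheta$ be the first time that the former leaves $\cU_\eta$ or the latter is at least $M$. There is a $C$ independent of $d$ such that, with overwhelming probability,
\[
 \sup_{0\le t\le T\wedge\vartheta}\Bigl(|\varphi(\sX_t)-\varphi(X_{\fl{td}})|+|\varphi(\sX_t)-\phi(t)|\Bigr)\le Cd^{-\varepsilon}.
\]
\end{theorem}
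\noindent The choice $(B(\sW_t),\sN(t))$ gives Theorem 1.2 of \cite{CPPS}. The choice $(B(\sW_t),\|\sW_t\|^2)$ gives Proposition 1.1 there.

\begin{remark}[Two misprints]
We refer to the August 2023 version of \cite{CPPS}. Two formulas in its introduction differ from the ones it proves, and we follow the latter. First, \eqref{eq:ode} is the integro-differential equation of \cite[Section 4.1]{CPPS}, written eigenvalue by eigenvalue. The block form printed as (12) there leaves a cross term unsymmetrized and doubles $\delta$ in the off-diagonal block. Second, $g$ belongs outside the sum defining $\phi$, as in \cite[Section 4.3]{CPPS}.
\end{remark}

\subsection{Related work}

\paragraph{Limit theory: identity covariance.}
For $K=\Id$, the matrix $B(W)$ satisfies closed limiting equations, which go back to the physics literature \cite{SS}. Rigorous treatments include \cite{WHL,GASKZ,BGJ}. Like these works and \cite{CPPS}, we split a statistic into a drift and a martingale and apply Gronwall's inequality, a scheme that is classical for fluid limits \cite{Kurtz}.

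\paragraph{Limit theory: general covariance.}
Yoshida and Okada \cite{YO} derived equations for the hierarchy $W^TK^jW$ under squared loss, and related equations appear in \cite{GMKZ}. Least squares is treated rigorously in \cite{CP}, through a family of quadratic statistics built from resolvents. The closest work is \cite{CPPS}. The model, the limiting equations, the diffusion \eqref{eq:hsgd} and the theorems come from there. So does the plan of proving a stability estimate for approximate solutions and then removing a stopping time. The extensions to adaptive step sizes \cite{HighLine}, Gaussian mixtures \cite{CS} and adversarial training \cite{Sab} retain the resolvent method. We know of no earlier proof in the present generality that avoids it.

\paragraph{Particle approximations.}
Placing the supremum over bounded test functions outside an $L^p$ norm is a standard device for particle filters; see \cite{DM} and \cite[Section 1.1]{RvH}. We borrow it from that literature. What we add is the observation that it closes the hierarchy for SGD, together with the direct estimate of Section \ref{sec:sgd}.

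\paragraph{Outline of the paper.}
Section \ref{sec:examples} contains two examples, which the proofs do not use. Section \ref{sec:prelim} records elementary bounds. Section \ref{sec:main} proves the theorems from an estimate on a remainder, and Section \ref{sec:approx} proves that estimate.

\section{Examples}\label{sec:examples}

In this section $\ell=\ell^\star=1$, $X^\star=0$ and $\cU=\R^{2\times2}$.

\subsection{Pure label noise}\label{sec:noise}
Take $f(x,x^\star;\zeta)=x\zeta$, $\delta=0$ and $X_0=0$, so that $h=0$ and $I=1$. Let $\gamma\equiv1$, and let $K$ have distinct eigenvalues in $[1,2]$. For independent standard Gaussians $v_i$,
\[
 \sX_1^Tq(K)\sX_1-\frac1d\sum_iq(\lambda_i)(\sB_i(1))_{11}=\frac1d\sum_iq(\lambda_i)\lambda_i(v_i^2-1).
\]
For $q\equiv1$ this has order $d^{-1/2}$, so the exponent $1/2$ cannot be improved. Its maximum over $|q|\le1$ is at least $\frac1d\sum_i|v_i^2-1|$, which tends to a positive constant. The order of the supremum and the expectation in \eqref{eq:idea} is therefore essential.

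\subsection{Irregular learning rates}\label{sec:schedule}
Suppose that, for some schedule $\gamma$, the conclusion of Theorem \ref{thm:curves} holds with an exponent $\varepsilon<1/2$ for the two models below, with $K=\Id$ and $M$ large. We check that \eqref{eq:riemann} holds with $\kappa=\varepsilon$.

For $f=0$, $\delta=1$ and $\|X_0\|=1$, we have $\sB_{11}(t)=\exp(-2\int_0^t\gamma)$ and $\|X_{\fl{td}}\|^2=\exp(-2\int_0^t\hat\gamma)+O(1/d)$. This gives the case $j=1$. For pure label noise, $\sB_{11}(t)=\int_0^t\gamma^2$. Theorem \ref{thm:curves}, applied to the schedule $\hat\gamma$, gives $\|X_{\fl{td}}\|^2=\int_0^t\hat\gamma^2+O(d^{-\varepsilon})$ uniformly on $[0,T]$, w.o.p. This gives the case $j=2$. In particular, the conclusion is false when $\gamma$ is the indicator of the rationals.

\section{Preliminaries}\label{sec:prelim}

Fix $T,M>0$ and let $p\ge2$. Constants $C$ may depend on $T$, $M$ and the data in the assumptions, and constants $C_p$ may also depend on $p$. They never depend on $d$. A \emph{test function} is a deterministic real function $q$ on the spectrum of $K$, and $\lambda$ denotes the identity function. Estimates stated for $|q|\le1$ are uniform in $q$.

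We use the Burkholder--Davis--Gundy inequalities, entry by entry, in the following forms \cite{Bur}, \cite[Chapter IV, \S4]{RY}. If $(\xi_k)$ are real martingale differences and $\mathcal M$ is a real continuous local martingale with $\mathcal M_0=0$, then
\begin{equation}\label{eq:bdg}
 \Bigl\|\max_{n\le N}\Bigl|\sum_{k<n}\xi_k\Bigr|\Bigr\|_p\le C_p\Bigl(\sum_{k<N}\|\xi_k\|_p^2\Bigr)^{1/2},
 \qquad
 \Bigl\|\sup_{t\le T}|\mathcal M_t|\Bigr\|_p\le C_p\bigl\|\langle\mathcal M\rangle_T^{1/2}\bigr\|_p .
\end{equation}

\begin{lemma}[One sample]\label{lem:sample}
Let $W=[X,X^\star]$ be deterministic, with $\|W\|^2\le M+1$ and $B=B(W)\in\cU$. Let $Q=q(K)$ with $|q|\le1$, and let $y=(\nabla_xf(W^Ta;\zeta),0)\in\R^m$. Then
\begin{gather}
 \E[ay^T]=[\nabla\cR(X),0]=KWG(B),\qquad\E[yy^T]=J(B),\label{eq:means}\\
 \|y\|_p+\|W^TQa\|_p\le C_p,\qquad\|a^TQa-\tr(KQ)\|_p\le C_p\sqrt d.\label{eq:moments}
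\end{gather}
\end{lemma}

\begin{proof}
The gradient of $W\mapsto h(W^TKW)$ is $KW\Sym[\nabla h(B)]$, so \eqref{eq:means} restates Assumptions \ref{as:h} and \ref{as:I}. The vectors $W^Ta$, $W^TQa$ and $\zeta$ are centered Gaussians of fixed dimension and bounded covariance. With \eqref{eq:growth}, this gives the first bound in \eqref{eq:moments}. Finally, $a^TQa-\tr(KQ)$ has the law of $\sum_i\lambda_iq(\lambda_i)(v_i^2-1)$ for independent standard Gaussians $v_i$, and \eqref{eq:bdg} gives the second bound.
\end{proof}

\begin{lemma}[Positivity]\label{lem:psd}
The solution of \eqref{eq:ode} satisfies $\sB_i(t)\succeq0$. Consequently $\frac1d\sum_i\|\sB_i(t)\|\le\sN(t)$.
\end{lemma}

\begin{proof}
Let $\dot\Phi=\gamma A_i\Phi$ with $\Phi(0)=\Id$. Then $\Phi$ is invertible, $\sB_i(0)\succeq0$, and $\frac{\dif}{\dif t}(\Phi^T\sB_i\Phi)=\gamma^2\lambda_i\Phi^TJ(\sB)\Phi\succeq0$. Hence $\sB_i\succeq0$, and so $\|\sB_i\|\le\tr\sB_i$.
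\end{proof}

\section{The Dynamical Comparison}\label{sec:main}

Let $V_t$ be either $W_{\fl{td}}$ or $\sW_t$. Its learning rate is $\beta=\hat\gamma$ in the first case and $\beta=\gamma$ in the second. For a test function $q$, set
\[
 S_t(q)=V_t^Tq(K)V_t,\qquad\sS_t(q)=\frac1d\sum_iq(\lambda_i)\sB_i(t),\qquad D_t(q)=S_t(q)-\sS_t(q).
\]
These are linear in $q$, and $D_0=0$. Two cases are of particular use:
\begin{equation}\label{eq:special}
 D_t(\lambda)=B(V_t)-\sB(t),\qquad\tr D_t(1)=\|V_t\|^2-\sN(t).
\end{equation}
We work with the times
\begin{gather*}
 t_M=T\wedge\inf\{t:\sB(t)\notin\cU\text{ or }\sN(t)\ge M\},\\
 \sigma=t_M\wedge\inf\{t:B(V_t)\notin\cU\},\qquad
 \tau=\sigma\wedge\inf\{t:\|V_t\|^2\ge M+1\}.
\end{gather*}
The paths are right-continuous and $\cU$ is open, so each infimum is attained when finite. If $\sN(0)\ge M$, then $\sigma=0$ and there is no error to estimate. We therefore assume $\sN(0)<M$, so that $\sN\le M$ on $[0,t_M]$.

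\subsection{Approximate solutions and stability}

For $b\in[0,\bar\gamma]$, and $S$ equal to $S_t$ or $\sS_t$, define the drift
\begin{equation}\label{eq:F}
 F(b,S,q)=-b\Sym\bigl[S(\lambda q)\,G(S(\lambda))+\delta S(q)P\bigr]+b^2\,\frac{\tr(Kq(K))}{d}\,J(S(\lambda)).
\end{equation}
Multiplying \eqref{eq:ode} by $q(\lambda_i)/d$ and summing over $i$ gives
\begin{equation}\label{eq:weak}
 \sS_t(q)=S_0(q)+\int_0^tF(\gamma(s),\sS_s,q)\dif s,\qquad t\le t_M.
\end{equation}
We have $\|\sS_s(q)\|\le M\max|q|$ for $s\le t_M$ by Lemma \ref{lem:psd}, and $\|S_s(q)\|\le(M+1)\max|q|$ for $s<\tau$. The maps $G$ and $J$ are bounded and Lipschitz on bounded subsets of $\cU$. Thus, for $|q|\le1$, every factor in \eqref{eq:F} is bounded by $C$: for $\sS_s$ when $s<t_M$, and for $S_s$ when $s<\tau$. Changing one factor at a time, we obtain
\begin{equation}\label{eq:lip}
 \|F(b,S_s,q)-F(b,\sS_s,q)\|\le C\bigl(\|D_s(q)\|+\|D_s(\lambda q)\|+\|D_s(\lambda)\|\bigr),\qquad s<\tau.
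\end{equation}

Define the remainder $R$ by
\begin{equation}\label{eq:R}
 D_t(q)=\int_0^t\bigl[F(\beta(s),S_s,q)-F(\beta(s),\sS_s,q)\bigr]\dif s+R_t(q),\qquad t\le\tau.
\end{equation}
We measure $D$, and likewise $R$, by
\[
 \tn{D}_t=\sup_{|q|\le1}\ \Bigl\|\sup_{s\le t\wedge\tau}\|D_s(q)\|\Bigr\|_p .
\]
Call $V$ an \emph{approximate solution} if $\tn{R}_T\le C_pd^{-\kappa}$ for every $p\ge2$. Section \ref{sec:approx} shows that both choices of $V$ are approximate solutions.

\begin{proposition}[Stability]\label{prop:stab}
We have $\tn{D}_T\le C\,\tn{R}_T$.
\end{proposition}

\begin{proof}
We may assume $\tn{R}_T<\infty$. The integrand in \eqref{eq:R} is bounded, so the nondecreasing function $t\mapsto\tn{D}_t$ is finite. For $|q|\le1$, \eqref{eq:lip} and \eqref{eq:R} give
\[
 \sup_{s\le t\wedge\tau}\|D_s(q)\|\le\sup_{s\le\tau}\|R_s(q)\|
 +C\int_0^t\mathbf 1_{\{s<\tau\}}\bigl(\|D_s(q)\|+\|D_s(\lambda q)\|+\|D_s(\lambda)\|\bigr)\dif s.
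\]
The test functions $\lambda q$ and $\lambda$ are bounded by $\bar K$, so the integrand has $L^p$ norm at most $(1+2\bar K)\tn{D}_s$. Take $L^p$ norms, using Minkowski's integral inequality, and then take the supremum over $q$:
\[
 \tn{D}_t\le\tn{R}_T+C(1+2\bar K)\int_0^t\tn{D}_s\dif s.
\]
Gronwall's inequality finishes the proof.
\end{proof}

\subsection{Main argument of the proof}

\begin{theorem}[Concentration of quadratic statistics]\label{thm:quad}
Let Assumptions \ref{as:f}--\ref{as:I} hold, let $\varepsilon\in(0,\kappa)$, and let $q$ be a test function bounded uniformly in $d$. For either choice of $V$, with overwhelming probability,
\[
 \sup_{t\le\sigma}\|D_t(q)\|\le d^{-\varepsilon}.
\]
\end{theorem}

\begin{proof}
Propositions \ref{prop:stab}, \ref{prop:hsgd} and \ref{prop:sgd} give $\tn{D}_T\le C_pd^{-\kappa}$. By Markov's inequality, for every $p\ge2$,
\[
 \Pr\Bigl(\sup_{t\le\tau}\|D_t(q)\|>d^{-\varepsilon}\Bigr)=O\bigl(d^{-p(\kappa-\varepsilon)}\bigr).
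\]
This is the claim with $\tau$ in place of $\sigma$. Applying it also to the test function $1$, we find from \eqref{eq:special} that w.o.p.
\[
 \|V_\tau\|^2\le\sN(\tau)+\sqrt m\,d^{-\varepsilon}<M+1 .
\]
On this event $\tau=\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curves}]
Take $V_t=W_{\fl{td}}$ and $q=\lambda$ in Theorem \ref{thm:quad}. In this case $\sigma=T\wedge\vartheta_M$.
\end{proof}

\subsection{Concentration of general statistics}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
The three statistics agree at time $0$, so assume $\vartheta>0$. Apply Theorem \ref{thm:quad}, with $M+1$ in place of $M$, to both processes and to the test functions $1,\lambda,q$. Work on the intersection of these six events. Let $\sigma_*$ be the smaller of the two times $\sigma$, and let $t_*=\sigma_*\wedge\vartheta$.

Before $\vartheta$, the chosen covariance lies in $\cU_\eta$ and the chosen squared norm is below $M$. By \eqref{eq:special} and the continuity of $\sB$ and $\sN$,
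\[
 \dist(\sB(t),\cU^c)\ge\eta-d^{-\varepsilon},\qquad\sN(t)\le M+\sqrt m\,d^{-\varepsilon},\qquad0\le t\le t_*.
\]
For large $d$, it follows that all three covariances lie in $\cU$, and $\sN<M+1$, throughout $[0,t_*]$. None of the exit conditions defining $\sigma_*$ holds at $t_*$, and therefore $t_*=T\wedge\vartheta$. On this interval the three arguments of $g$ are bounded and lie within $2d^{-\varepsilon}$ of one another. The pseudo-Lipschitz bound for $g$ gives the result.
\end{proof}

\section{Both processes are approximate solutions}\label{sec:approx}

Fix one test function with $|q|\le1$, and write $Q=q(K)$.

\subsection{Homogenized SGD under quadratic statistics}

\begin{proposition}\label{prop:hsgd}
For $V_t=\sW_t$, we have $\tn{R}_T\le C_pd^{-1/2}$.
\end{proposition}

\begin{proof}
Append $\ell^\star$ zero columns to $Z$, and evaluate $G$ and $J$ at $B(\sW_t)$. By \eqref{eq:means}, up to time $\tau$ equation \eqref{eq:hsgd} reads
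\[
 \dif\sW_t=-\gamma(t)(K\sW_tG+\delta\sW_tP)\dif t+\gamma(t)d^{-1/2}K^{1/2}\dif Z_t\,J^{1/2}.
\]
In It\^o's formula for $\sW_t^TQ\sW_t$, the second-order term is $\gamma(t)^2d^{-1}\tr(KQ)J\dif t$. The drift is therefore $F(\gamma(t),S_t,q)$. Subtracting \eqref{eq:weak} leaves
\[
 R_t(q)=\frac1{\sqrt d}\int_0^t\gamma(s)\Sym\bigl[\sW_s^TQK^{1/2}\dif Z_s\,J^{1/2}\bigr],\qquad t\le\tau.
\]
Before $\tau$, both $\|\sW_s^TQK^{1/2}\|$ and $\|J^{1/2}\|$ are at most $C$. Each entry of $R_{t\wedge\tau}(q)$ thus has quadratic variation at most $C/d$, and \eqref{eq:bdg} applies.
\end{proof}

\subsection{SGD under quadratic statistics}\label{sec:sgd}

\begin{proposition}\label{prop:sgd}
For $V_t=W_{\fl{td}}$, we have $\tn{R}_T\le C_pd^{-\kappa}$.
\end{proposition}

\begin{proof}
\emph{One step.} Let $\cF_k$ be generated by the first $k$ samples. The event $\{k/d<\tau\}$ is determined by $W_0,\dots,W_k$, so it belongs to $\cF_k$. On this event write $W=W_k$, $a=a_{k+1}$ and $y=(\nabla_xf(W^Ta;\zeta_{k+1}),0)$. The update \eqref{eq:sgd} is $W_{k+1}=W-\frac{\gamma_k}{d}(ay^T+\delta WP)$. Expanding the square gives the exact identity
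\[
 W_{k+1}^TQW_{k+1}-W_k^TQW_k=\frac1d\,Y_k+\frac{\gamma_k^2}{d^2}\,E_k,
\]
where
\begin{align*}
 Y_k&=-\gamma_k\Sym\bigl[W^TQa\,y^T+\delta W^TQWP\bigr]+\gamma_k^2\,\frac{\tr(KQ)}{d}\,yy^T,\\
 E_k&=\bigl(a^TQa-\tr(KQ)\bigr)yy^T+\delta\Sym\bigl[PW^TQa\,y^T\bigr]+\delta^2PW^TQWP.
\end{align*}
Off this event set $Y_k=E_k=0$. Now apply Lemma \ref{lem:sample} conditionally on $\cF_k$. By \eqref{eq:means},
\[
 \E[Y_k\mid\cF_k]=F(\gamma_k,S_{k/d},q)\quad\text{on }\{k/d<\tau\}.
\]
By \eqref{eq:moments} and H\"older's inequality, which requires no independence between $a$ and $y$,
\begin{equation}\label{eq:YE}
 \|Y_k\|_p\le C_p,\qquad\|E_k\|_p\le C_p\sqrt d.
\end{equation}

\emph{Doob decomposition.} Let $t\le\tau$ and $n=\fl{td}$. Every $k<n$ satisfies $k/d<\tau$, and both $S_s$ and $\hat\gamma(s)$ are constant on $[k/d,(k+1)/d)$. Summing the one-step identity and subtracting \eqref{eq:weak}, we get
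\begin{align*}
 R_t(q)={}&\frac1d\sum_{k<n}\bigl(Y_k-\E[Y_k\mid\cF_k]\bigr)+\frac1{d^2}\sum_{k<n}\gamma_k^2E_k\\
 &-\int_{n/d}^tF(\hat\gamma(s),S_s,q)\dif s-\int_0^t\bigl[F(\gamma(s),\sS_s,q)-F(\hat\gamma(s),\sS_s,q)\bigr]\dif s.
\end{align*}

\emph{Error bounds.} We bound the $L^p$ norm of the supremum over $t\le\tau$ of each of the four terms. The sums have at most $Td$ summands. By \eqref{eq:bdg} and \eqref{eq:YE}, the first term contributes $C_pd^{-1/2}$. By the triangle inequality and \eqref{eq:YE}, the second contributes $Td\cdot d^{-2}\cdot C_p\sqrt d$, which is of the same order. The third is at most $C/d$, since its integrand is bounded.

The fourth is a deterministic function of $t$, and it vanishes if $\gamma=\hat\gamma$. In general, write $F(b,\sS_s,q)=b\,c_1(s)+b^2c_2(s)$. By \eqref{eq:weak} and the boundedness of $F$, the paths $\sS_s(q)$, $\sS_s(\lambda q)$ and $\sS_s(\lambda)$ are $C$-Lipschitz on $[0,t_M)$. Hence $c_1$ and $c_2$ are bounded by $C$ and $C$-Lipschitz there, and they extend continuously to $t_M$. With $\rho_j(t)=\int_0^t(\gamma^j-\hat\gamma^j)$, integration by parts and \eqref{eq:riemann} give
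\[
 \Bigl\|\int_0^t(\gamma^j-\hat\gamma^j)\,c_j\dif s\Bigr\|
 =\Bigl\|\rho_j(t)c_j(t)-\int_0^t\rho_j\,\dot c_j\dif s\Bigr\|\le Cd^{-\kappa},\qquad j=1,2.
\]
Since $\kappa\le1/2$ and no constant depends on $q$, the proposition follows.
\end{proof}

\end{document}
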